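# Planning as if Nothing Changes: An Algorithm for Smoothed Online Optimization That Is Optimal at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothed online convex optimization with squared $\ell_2$ movement costs. For $m$-strongly convex hitting costs, the optimal competitive ratio is known to grow like $m^{-1/2}$, but the lower bound needs a cost of unbounded curvature. We show that if the costs are also $\ell$-smooth, the optimal ratio is exactly
$$C(m,\ell)=1+\frac{\sqrt{1+4/m}-1}{\sqrt{1+4/\ell}+1}\;\le\;1+\sqrt{\ell/m}.$$
One algorithm, which has no parameters, attains this value for all $0<m\le\ell\le\infty$ simultaneously. It plans as if the current cost will repeat forever and takes the first step of the plan. The same algorithm is $O(m^{-1/2})$-competitive for quasiconvex costs with quadratic growth. Regularized Online Balanced Descent attains $C(m,\ell)$ when tuned to $\ell$, but every fixed tuning loses a factor $\Omega(m^{-1/10})$ at some $\ell$. Finally, on $\mathbb R^d$, the optimal ratio is compatible with sublinear regret if and only if $m\ge 4/3$.

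## 1 Introduction

In Smoothed Online Convex Optimization (SOCO), a learner sees a cost function $f_t$ in each round and then selects a point $x_t$. It is charged a *hitting cost* $f_t(x_t)$ and a *movement cost*, which in this paper is $\frac12\|x_t-x_{t-1}\|_2^2$. The model grew out of capacity provisioning in data centers [10], and its squared form covers problems in regression and control [7].

The first dimension-free guarantees came from Online Balanced Descent (OBD) [4, 7]. Goel, Lin, Sun and Wierman [6] then proved that the optimal ratio for $m$-strongly convex costs is $\frac12(1+\sqrt{1+4/m})$, and that Regularized OBD (R-OBD) attains it. Their second algorithm, Greedy OBD, is $O(m^{-1/2})$-competitive for quasiconvex costs with quadratic growth. Both are tuned using $m$. For convex costs with quadratic growth, Zhang et al. [17] obtained $1+2/\sqrt m$, and He et al. [8] recently found the exact ratio.

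Smoothness of the hitting costs has been used for dynamic regret [9], for delayed gradients [13], and for unsquared movement [1, 8]. For a fixed, known quadratic cost, competitive control supplies optimal policies [5, 12]. For general smooth, strongly convex costs in the model of [6], we know of no earlier determination of the optimal ratio.

Two features of [6] suggest that smoothness matters. The lower bound ends with a cost whose curvature tends to infinity. Also, the upper bound holds along a whole segment of parameters, and the analysis gives no reason to prefer one of them. We therefore ask: *what is the optimal ratio when costs cannot be arbitrarily steep, and must the learner know how steep they can be?*

**Contributions of this paper.** First, we prove the lower bound $C(m,\ell)$ for all online algorithms (Theorem 1). We also show that no fixed tuning of R-OBD is within a constant factor of it for every $\ell$ (Theorem 2).

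Second, we show that the lower bound is exact. For $m<\ell<\infty$, precisely one tuning of R-OBD attains it, and that tuning uses the regularizer (Theorem 3). To see the improvement, multiply the movement cost by $\gamma$, which replaces $(m,\ell)$ by $(m/\gamma,\ell/\gamma)$. The guarantee of [6] grows like $\sqrt{\gamma/m}$, while the optimal ratio stays below $1+\sqrt{\ell/m}$.

Our third and main result is that no tuning is necessary. An algorithm we call Persistence Planning attains $C(m,\ell)$ for every pair $(m,\ell)$ at once (Theorem 4). It also matches the order of Greedy OBD on quasiconvex costs (Theorem 5).

Finally, we show that all optimal algorithms eventually agree on quadratic costs of curvature $m$ (Theorem 6). This leads to the sharp threshold $m=4/3$ for having both the optimal ratio and sublinear regret (Theorem 7).

## 2 Model & Preliminaries

The action space is $\mathbb R^d$ with the Euclidean norm $\|\cdot\|$. An instance consists of a starting point $x_0$ and nonnegative, proper, lower semicontinuous costs $f_1,\dots,f_T$. The learner sees $f_t$ before choosing $x_t$, does not know $T$, and pays
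$$cost(ALG)=\sum_{t=1}^T (H_t+M_t),\qquad H_t=f_t(x_t),\quad M_t=\tfrac12\|x_t-x_{t-1}\|^2 .$$
We write $v_t$ for the minimizer of $f_t$.

The class $\mathcal F_{m,\ell}$ of $m$-strongly convex, $\ell$-smooth functions consists of those $f$ for which $f-\frac m2\|\cdot\|^2$ and $\frac\ell2\|\cdot\|^2-f$ are convex. For $\ell=\infty$ we drop the second condition and allow the value $+\infty$, so this case includes convex constraints.

For $s>0$, let $r(s)\in(0,1)$ solve $(1-r)^2=sr$, and set $r(\infty)=0$. The function $r$ is decreasing. With $\rho=r(m)$ and $\sigma=r(\ell)$, the ratio in the abstract is
$$C(m,\ell)=\frac{1-\rho\sigma}{1-\rho}.$$
It increases from $C(m,m)=1+\rho<2$ to $C(m,\infty)=\frac12(1+\sqrt{1+4/m})$.

**Competitive ratio and regret.** Let $cost(OPT)$ be the least cost of any sequence starting at $x_0$. An algorithm is $C$-competitive on a class if $cost(ALG)\le C\cdot cost(OPT)$ on every instance from the class. For randomized algorithms we use the expected cost on an instance fixed in advance. As in [6], the $L$-constrained regret compares the learner additively with the best sequence whose total movement cost is at most $L$.

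**Regularized OBD.** Given $\lambda_1>0$ and $\lambda_2\ge0$, R-OBD plays
$$x_t=\arg\min_x\; f_t(x)+\tfrac{\lambda_1}2\|x-x_{t-1}\|^2+\tfrac{\lambda_2}2\|x-v_t\|^2 .$$
It is $C(m,\infty)$-competitive whenever $\lambda_1\le1$ and $m+\lambda_2=\lambda_1 m\,C(m,\infty)$ [6]. This is the segment of parameters mentioned above.

## 3 Lower Bounds

We begin with a bound that applies to every algorithm. All proofs are in the appendices.

**Theorem 1.** *Let $0<m\le\ell\le\infty$ and $d\ge1$. No online algorithm has competitive ratio below $C(m,\ell)$ on $\mathcal F_{m,\ell}$, even if randomization and an additive constant are allowed.*

The instance adapts that of [6]. A long run of costs with curvature $m$ is followed by a long run with curvature $\ell$ and a different minimizer. The offline player makes part of the trip during the first run, while being out of position is cheap.

To be optimal on this instance, the learner must handle the second run as well as if it knew that the cost would never change again. For small $\ell$, this means covering a fraction of about $\sqrt\ell$ of the remaining distance in each round. The rate of R-OBD depends affinely on the curvature, so it cannot follow a square root across many scales.

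**Theorem 2.** *Let $m\le1$, and fix $\lambda_1>0$ and $\lambda_2\ge0$, which may depend on $m$. For some $\ell\in[m,1]$, the competitive ratio of R-OBD on $\mathcal F_{m,\ell}$ is at least $\frac16m^{-1/10}\,C(m,\ell)$.*

## 4 Algorithms

We give two ways to match Theorem 1. The first uses known curvature bounds and takes one regularized step per round. The second solves a larger optimization problem and needs no such bounds.

### 4.1 R-OBD with known smoothness

**Theorem 3.** *Let $0<m\le\ell<\infty$. R-OBD with*
$$\lambda_1=1-\rho\sigma,\qquad\lambda_2=(1-\rho)(1-\sigma)$$
*is $C(m,\ell)$-competitive on $\mathcal F_{m,\ell}$. If $m<\ell$, no other parameters achieve this ratio.*

These parameters lie on the segment found in [6], and the smoothness selects the position along it. The choice $\lambda_2=0$, which suffices for $\ell=\infty$, is never optimal when $m<\ell<\infty$.

### 4.2 Persistence Planning

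The lower bound suggests treating every cost as permanent.

> **Algorithm 1: Persistence Planning (PP).** In round $t$:
> 1. Set $z_{-1}=x_{t-1}$.
> 2. Choose a plan $z_0,z_1,\dots$ that minimizes $\displaystyle\sum_{k\ge0}\Big(f_t(z_k)-f_t(v_t)+\tfrac12\|z_k-z_{k-1}\|^2\Big)$.
> 3. Play $x_t=z_0$.

The principle is classical. It is receding horizon control with a persistence forecast, and the Optimal Available rule for speed scaling [15] is similar in spirit. For $f_t(x)=\frac12(x-v_t)^\top A(x-v_t)$, the update is $x_t=v_t+r(A)(x_{t-1}-v_t)$. This is the stationary form of the interpolation rule that Bhuyan, Mukherjee and Wierman [3] derived for martingale minimizers. For general convex costs, step 2 is an infinite-horizon convex program. We assume that it is solved exactly and do not study running time.

An adversary can make the forecast wrong in every round. Nevertheless, PP has the best possible worst-case guarantee.

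**Theorem 4.** *For all $0<m\le\ell\le\infty$, PP is $C(m,\ell)$-competitive on $\mathcal F_{m,\ell}$. More strongly, if $f_t\in\mathcal F_{m,\ell_t}$ for each $t$, then*
$$\sum_{t=1}^T\frac{H_t+M_t}{C(m,\ell_t)}\le cost(OPT).$$

Thus a steep cost weakens the guarantee only for the round in which it appears. The proof views PP as a proximal step on the value function of its plan, and recovers $f_t$ from that function through the Bellman equation.

PP also adapts separately to different directions.

**Corollary 1.** *Suppose $f_t(x)=\frac12(x-v_t)^\top A(x-v_t)$ for a fixed $A\succ0$. The competitive ratio of PP is $1+r(\lambda_{\min}(A))<2$, and no online algorithm does better.*

Indeed, the plan and the offline problem both decouple in an eigenbasis of $A$. Theorems 1 and 4 then apply to each coordinate with $m=\ell$. This special case is a linear-quadratic problem of the kind treated in [5, 12].

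The next result shows that PP remains order-optimal when convexity is weakened to quasiconvexity.

**Theorem 5.** *Let $m\le1$. If each $f_t$ is quasiconvex and satisfies $f_t(x)\ge f_t(v_t)+\frac m2\|x-v_t\|^2$, then PP is $28/\sqrt m$-competitive, whichever optimal plans it chooses.*

The order $m^{-1/2}$ is due to [6]. Theorems 4 and 5 show that a single untuned rule gives both this order and the exact strongly convex ratios.

## 5 Balancing Regret and the Optimal Ratio

We now ask what exact optimality costs in regret. An optimal algorithm must always be ready for a distant minimizer, and this leaves it almost no freedom.

**Theorem 6.** *Let $0<m\le\ell\le\infty$. Suppose that, for some constant $K$, an online algorithm satisfies*
$$\mathbb E\,cost(ALG)\le C(m,\ell)\,cost(OPT)+K$$
*on $\mathcal F_{m,\ell}$. Run it on $f_t(x)=\frac m2\|x-v_t\|^2$ for a bounded sequence $(v_t)$, and let $\bar x_t$ be the choices of PP. Then $\mathbb E x_t-\bar x_t\to0$.*

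Combining this with an analysis of PP gives a threshold that does not depend on $\ell$.

**Theorem 7.** *Let $0<m\le\ell\le\infty$.*

1. *If $m\ge4/3$, the $L$-constrained regret of PP is at most $8D\sqrt{TL}$ on every instance from $\mathcal F_{m,\ell}$ with $\max_t\|v_t-x_0\|\le D$.*
2. *If $m<4/3$, every algorithm as in Theorem 6 has regret $\Omega(T)$ against staying at $x_0$, on a sequence with $\|v_t-x_0\|=1$.*

For $\ell=\infty$, the range $m\ge4/3$ is exactly where the regret-optimized parameters in Corollary 1 of [6] retain the optimal ratio. Part 2 shows that, on $\mathbb R^d$, no algorithm can extend this range. The unbounded action space is essential. On a bounded domain, Zhang et al. [16] can combine a competitive algorithm with a low-regret one at the price of an additive constant.

# Appendices

We first collect notation and three lemmas. Put
$$a=1-\rho,\qquad \mu=\frac1\rho-1,\qquad \tau=1-\rho\sigma,\qquad \theta=\frac a\tau=\frac1{C(m,\ell)}.$$
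For finite $\ell$, also put $\nu=1/\sigma-1$ and $\delta=\nu-\mu$. The definition of $r$ gives
$$a=\mu\rho,\qquad m=a\mu=\mu-a,\qquad \theta-a=\theta\rho\sigma,\qquad C(m,\ell)=1+\frac{1-\sigma}\mu,$$
$$\ell=\sigma\nu^2=\nu-(1-\sigma),\qquad \ell-m=\tau\delta,\qquad 1-\delta\sigma=\frac\sigma\rho .$$

We use two standard facts. First, every $\xi\in\mathcal F_{0,\delta}$ with $0<\delta<\infty$ is differentiable and satisfies [11, Theorem 2.1.5]
$$\xi(p)-\xi(q)\ge\langle\nabla\xi(q),p-q\rangle+\tfrac1{2\delta}\|\nabla\xi(p)-\nabla\xi(q)\|^2. \tag{1}$$
Obtaining sharp bounds from weighted sums of (1) is a technique from performance estimation [14].

Second, the Moreau envelope $\operatorname{env}h(x)=\min_z h(z)+\frac12\|z-x\|^2$ maps $\mathcal F_{\alpha,\beta}$ into $\mathcal F_{\alpha/(1+\alpha),\,\beta/(1+\beta)}$, where the last index is $1$ if $\beta=\infty$. This holds because conjugation exchanges $\mathcal F_{\alpha,\beta}$ with $\mathcal F_{1/\beta,1/\alpha}$, and taking the envelope adds $\frac12\|\cdot\|^2$ to the conjugate. The minimizer $\operatorname{prox}_h(x)$ is $1/(1+\alpha)$-Lipschitz in $x$, and $\nabla\operatorname{env}h(x)=x-\operatorname{prox}_h(x)$. See [2].

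When analyzing one round, we write $f=f_t$, $v=v_t$, $x=x_t$ and $g=x_{t-1}-x_t$. The first lemma is the potential argument of [6].

**Lemma 1.** *Suppose that in each round, for some $\theta=\theta_t\in(0,1]$ and all $y$,*
$$\theta\Big(f(x)+\tfrac12\|g\|^2\Big)+\tfrac\mu2\|x-y\|^2\le f(y)+\tfrac a2\|x+g-y\|^2. \tag{2}$$
*Then $\sum_t\theta_t(H_t+M_t)\le cost(OPT)$.*

*Proof.* Let $(y_t)$ be any sequence with $y_0=x_0$. Since $1/a=1+1/\mu$, Cauchy–Schwarz gives
$$a\|x_{t-1}-y_t\|^2\le\mu\|x_{t-1}-y_{t-1}\|^2+\|y_t-y_{t-1}\|^2.$$
Apply (2) with $y=y_t$ and sum. The terms $\frac\mu2\|x_t-y_t\|^2$ telescope. ∎

Adding a nonnegative constant to $f$ changes neither algorithm and preserves all our upper bounds. We therefore assume $f(v)=0$ throughout.

**Lemma 2.**

*(i) Starting from $x$, the least cost of $n$ rounds of $\frac s2\|\cdot-v\|^2$ is $\frac12p_n(s)\|x-v\|^2$, where $p_0=0$ and $p_{n+1}=\frac{p_n+s}{1+p_n+s}$. Moreover, $p_n(s)\uparrow1-r(s)$.*

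*(ii) For costs $\frac m2\|\cdot-v_i\|^2$, $i\le t$, the least cost of a path from $x_0$ that ends at $y$ is*
$$OPT_t+\tfrac{\mu_t}2\|y-c_t\|^2 .$$
*Here $OPT_t$ is the optimal cost of these rounds, $0<\mu_t-\mu\le\rho^{2t-1}$, $c_0=x_0$, and $c_t=c_{t-1}+\frac m{\mu_t}(v_t-c_{t-1})$.*

*Proof.* Both formulas follow by induction from
$$\min_z\ \alpha\|z-u\|^2+\beta\|z-w\|^2=(1/\alpha+1/\beta)^{-1}\|u-w\|^2.$$
In (i), the sequence is increasing and bounded, and $1-r(s)$ is the only nonnegative fixed point. In (ii), $\mu_1=m+1=\mu+\rho$ and $\mu_{t+1}=m+\mu_t/(1+\mu_t)$. Hence
$$0<\mu_{t+1}-\mu=\frac{\mu_t-\mu}{(1+\mu_t)(1+\mu)}\le\rho^2(\mu_t-\mu). \qquad ∎$$

If the rounds in (ii) are followed by those in (i), the lemma and the same minimization formula give
$$cost(OPT)=OPT_t+\frac{\|c_t-v\|^2}{2(1/\mu_t+1/p_n(s))},\qquad cost(ALG)\ge\frac{p_n(s)}2\|x_t-v\|^2. \tag{3}$$

**Lemma 3.** *Let $f$ be lower semicontinuous, with $f(v)=0$ and $f\ge\frac m2\|\cdot-v\|^2$. An optimal plan exists from every point $u$. Let $V(u)$ be its cost, and put $U=f+V$. If $f\in\mathcal F_{m,\ell}$, then*
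$$U\in\mathcal F_{\mu,\nu},\qquad V=\operatorname{env}U,\qquad x_t=\operatorname{prox}_U(x_{t-1}),$$
*where $\nu=\infty$ if $\ell=\infty$.*

*Proof.* Jumping to $v$ and staying there has finite cost. By the growth condition, the points of a minimizing sequence of plans are uniformly bounded. A diagonal subsequence converges pointwise, and its limit is optimal by lower semicontinuity and Fatou's lemma. Separating the first step shows that $V=\operatorname{env}U$ and that $z_0$ attains this minimum.

Let $V_n\le V$ be the least cost of $n$ rounds of $f$, so that $V_0=0$ and $V_{n+1}=\operatorname{env}(f+V_n)$. An optimal $n$-round path from $u$ has a point with hitting cost at most $V(u)/n$. Jumping from that point to $v$ costs at most $V(u)/(mn)$. Thus $V\le V_n+V/(mn)$, and $V_n\to V$ pointwise.

If $f\in\mathcal F_{m,\ell}$, induction gives $V_n\in\mathcal F_{p_n(m),p_n(\ell)}$, with $p_n(\infty)=1$. Passing to the limit yields $V\in\mathcal F_{1-\rho,1-\sigma}$, and so $U\in\mathcal F_{\mu,\nu}$. ∎

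## A Proof of Theorem 1

Let $\ell<\infty$. In (3), take $v_1=\dots=v_t=x_0$, $s=\ell$ and $v=x_0\pm u$. Then $OPT_t=0$ and $c_t=x_0$. The distribution of $x_t$ does not depend on the sign, so one of the signs gives $\mathbb E\|x_t-v\|^2\ge\|u\|^2$. For that sign,
$$\frac{\mathbb E\,cost(ALG)}{cost(OPT)}\ge1+\frac{p_n(\ell)}{\mu_t}.$$
The right side tends to $C(m,\ell)$ as $n,t\to\infty$. Taking $\|u\|$ large makes any additive constant negligible. The case $\ell=\infty$ follows by letting $\ell\to\infty$. ∎

## B Proof of Theorem 2

Use the instance of Appendix A, and put $\eta=\eta(\ell)=(\ell+\lambda_2)/\lambda_1$. R-OBD stays at $x_0$ during the first run. In each later round it divides its displacement from $v$ by $1+\eta$. As $n,t\to\infty$,
$$cost(ALG)\to\frac{\|u\|^2}2\cdot\frac{\eta^2+\ell}{\eta^2+2\eta},\qquad cost(OPT)\to\frac{\|u\|^2}2\cdot\frac{1-\sigma}{C(m,\ell)} .$$
Its competitive ratio is therefore at least $G(\ell)\,C(m,\ell)$, where
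$$G(\ell)=\frac{\eta^2+\ell}{(1-\sigma)(\eta^2+2\eta)}=1+\frac{(\eta-\nu)^2}{\nu(\eta^2+2\eta)}. \tag{4}$$
Since $1-\sigma\le\sqrt\ell$, we have
$$G(\ell)\ge\frac1{3\sqrt\ell}\quad\text{if }\eta\ge1,\qquad G(\ell)\ge\frac13\Big(\frac\eta{\sqrt\ell}+\frac{\sqrt\ell}\eta\Big)\quad\text{if }\eta<1.$$

Let $k=m^{-1/10}$ and $(\ell_1,\ell_2,\ell_3)=(k^{-10},k^{-6},k^{-2})$. Suppose $G(\ell_i)<k/6$ for all $i$. The first bound forces $\eta(\ell_i)<1$ for all $i$. The second then gives $\eta(\ell_1)<k^{-4}$ and $\eta(\ell_2)>2k^{-4}$. But $\eta$ is affine with nonnegative coefficients, so
$$\eta(\ell_2)\le\eta(\ell_1)+\frac{\ell_2}{\ell_3}\eta(\ell_3)<2k^{-4}.$$
This is a contradiction. ∎

## C Proof of Theorem 3

We verify (2). Translate so that $v=0$, and put $\phi=f-\frac m2\|\cdot\|^2\in\mathcal F_{0,\tau\delta}$ and $q=g-\mu x$. Since $\lambda_1=\tau$ and $m+\lambda_2=\mu\tau$, the optimality condition for $x$ is $\nabla\phi(x)=\tau q$.

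Let $S$ be the right side of (2) minus the left side. Using $m=\mu-a=a\mu$, we obtain
$$S=\phi(y)-\theta\phi(x)-a\langle q,y\rangle-\tfrac{\theta m+\mu}2\|x\|^2-\tfrac\theta2\|\mu x+q\|^2+\tfrac a2\|x/\rho+q\|^2 .$$
If $\ell=m$, then $\phi=0$, $q=0$ and $S=0$.

Otherwise, apply (1) to $\phi$ at the pairs $(y,x)$ and $(y,0)$, with weights $\theta$ and $1-\theta$. For every $b$ we have $\theta\|b-\tau q\|^2+(1-\theta)\|b\|^2\ge\theta(1-\theta)\tau^2\|q\|^2$. Hence
$$\phi(y)\ge\theta\phi(x)+a\langle q,y-x\rangle+\frac{a(1-\theta)}{2\delta}\|q\|^2 .$$
Substituting cancels $y$. The coefficients of $\frac12\|x\|^2$, $\langle q,x\rangle$ and $\frac12\|q\|^2$ in the resulting bound are, respectively,
$$\mu^2\big(1-\theta(1+\rho)\big)=a\theta\sigma\delta,\qquad \mu(a-\theta)=-a\theta\sigma,\qquad \frac{a(1-\theta)}\delta+a-\theta=\frac{a\theta\sigma}\delta .$$
Thus $S\ge\frac{a\theta\sigma}{2\delta}\|q-\delta x\|^2\ge0$, and Lemma 1 gives the upper bound.

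For uniqueness, suppose some parameters attain $C(m,\ell)$. By (4), $\eta(\ell)=\nu$. On quadratics of curvature $m$, R-OBD moves a fraction $\alpha=\eta(m)/(1+\eta(m))$ of the way to $v_t$, whereas PP moves a fraction $a$. For $v_t=(-1)^tu$ with $\|u\|=1$, the limiting amplitudes are $\alpha/(2-\alpha)$ and $a/(2-a)$. Theorem 6, proved independently below, forces $\alpha=a$, that is, $\eta(m)=\mu$. When $m<\ell$, these two values of $\eta$ determine $\lambda_1$ and $\lambda_2$. ∎

## D Proof of Theorem 4

By Lemma 1, it suffices to prove (2) with $\theta=1/C(m,\ell)$ whenever $f\in\mathcal F_{m,\ell}$. PP does not depend on $\ell$, so the case $\ell=m$ follows by letting $\ell\downarrow m$. Let $U$ and $V$ be as in Lemma 3.

### Case 1: $\ell=\infty$

Fix $y$ with $f(y)<\infty$, and let $w=\rho y+av$. Since $U$ is $\mu$-strongly convex and $U(v)=0$,
$$V(y)\le U(w)+\tfrac12\|y-w\|^2\le\rho U(y)+\tfrac12(a^2-\mu\rho a)\|y-v\|^2=\rho U(y).$$
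Therefore $aU(y)\le f(y)$. The point $x$ minimizes a $(1+\mu)$-strongly convex function, so
$$U(x)+\tfrac12\|g\|^2+\tfrac{1+\mu}2\|x-y\|^2\le U(y)+\tfrac12\|x+g-y\|^2 .$$
Multiply by $a$, and use $f(x)\le U(x)$ and $a(1+\mu)=\mu$. This gives (2) with $\theta=a$.

### Case 2: $m<\ell<\infty$

We compare $U$ with the quadratic of curvature $\nu$ that has the same gradient at $x$. Inequality (2) is translation invariant, so we may choose the origin such that $g=\nu x$. Define
$$\xi=\tfrac\nu2\|\cdot\|^2-U\in\mathcal F_{0,\delta}.$$
Since $\nabla U(x)=g$, we have $\nabla\xi(x)=0$. Fix $y$, and set
$$w=\operatorname{prox}_U(y),\qquad z=\operatorname{prox}_U(x),\qquad e=y-\theta x,$$
$$\beta=\nabla\xi(y),\qquad\omega=\nabla\xi(w),\qquad\zeta=\nabla\xi(z).$$

The optimality conditions for $w$ and $z$ read $w=\sigma(y+\omega)$ and $z=\sigma(x+\zeta)$. From $f=U-\operatorname{env}U$ and the identity
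$$\nu\|w\|^2+\|y-w\|^2=(1-\sigma)\|y\|^2+\sigma^{-1}\|w-\sigma y\|^2,$$
we obtain
$$\begin{aligned}f(y)&=\tfrac\ell2\|y\|^2-\tfrac\sigma2\|\omega\|^2+\xi(w)-\xi(y),\\ f(x)&=\tfrac\ell2\|x\|^2-\tfrac\sigma2\|\zeta\|^2+\xi(z)-\xi(x).\end{aligned}\tag{5}$$

The purely quadratic part of (2) is a perfect square:
$$\ell\|y\|^2+a\|x/\sigma-y\|^2-\mu\|x-y\|^2-\theta(\ell+\nu^2)\|x\|^2=\tau\delta\|e\|^2. \tag{6}$$
Indeed, the coefficients of $\|y\|^2$, $2\langle x,y\rangle$ and $\|x\|^2$ on the left are
$$\ell+a-\mu=\tau\delta,\qquad \mu-\frac a\sigma=-a\delta,\qquad \frac a{\sigma^2}-\frac a\rho-\theta(1+\sigma)\nu^2=a\theta\delta .$$

Let $S$ be the right side of (2) minus the left side. By (5) and (6),
$$S=\tfrac{\tau\delta}2\|e\|^2-\tfrac\sigma2\|\omega\|^2+\tfrac{\theta\sigma}2\|\zeta\|^2+B,\tag{7}$$
where $B=\xi(w)-\xi(y)+\theta\xi(x)-\theta\xi(z)$. We split $B$ into four differences with nonnegative weights:
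$$B=a[\xi(x)-\xi(y)]+\rho[\xi(w)-\xi(y)]+a[\xi(w)-\xi(z)]+(\theta-a)[\xi(x)-\xi(z)].$$
Apply (1) to each difference. The linear terms add up to
$$\begin{aligned}&\langle\beta,\,ax+\rho w-y\rangle+\langle\zeta,\,aw+(\theta-a)x-\theta z\rangle\\&\qquad=\langle\beta,\,-\tau e+\rho\sigma\omega\rangle+\sigma\langle\zeta,\,ae+a\omega-\theta\zeta\rangle .\end{aligned}$$
The squared terms add up to $\frac1{2\delta}$ times
$$a\|\beta\|^2+\rho\|\omega-\beta\|^2+a\|\omega-\zeta\|^2+(\theta-a)\|\zeta\|^2=\|\beta\|^2+Q,$$
where $Q=\|\omega\|^2-2\langle\omega,\rho\beta+a\zeta\rangle+\theta\|\zeta\|^2$.

Substituting into (7) and using $a=\tau\theta$ gives
$$2\delta S\ge\tau\delta^2\|e\|^2-2\tau\delta\langle e,\beta-\theta\sigma\zeta\rangle+\|\beta\|^2+(1-\delta\sigma)Q .$$
Recall that $1-\delta\sigma=\sigma/\rho$. After completing the squares in $e$ and $\omega$, the remainder is
$$\|\beta\|^2-\tau\|\beta-\theta\sigma\zeta\|^2+\frac\sigma\rho\Big(\theta\|\zeta\|^2-\|\rho\beta+a\zeta\|^2\Big).$$
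The coefficient of $\|\beta\|^2$ is $1-\tau-\rho\sigma=0$. That of $\langle\beta,\zeta\rangle$ is $2a\sigma-2a\sigma=0$. That of $\|\zeta\|^2$ is $\frac{\theta\sigma}\rho(1-a\tau-a\rho\sigma)=\theta\sigma$. We conclude that
$$2\delta S\ge\tau\|\delta e-\beta+\theta\sigma\zeta\|^2+\frac\sigma\rho\|\omega-\rho\beta-a\zeta\|^2+\theta\sigma\|\zeta\|^2\ge0 . \qquad ∎$$

## E Proof of Theorem 5

Translate so that $v=0$, and write $s=\sqrt m\le1$. Let $(z_k)$ be an optimal plan, and put $g_k=z_{k-1}-z_k$, so that $z_0=x$ and $g_0=g$. Fix $y$ with $f(y)<\infty$ and a number $F>f(y)$. The plan has finite cost, so there is a first index $J\ge0$ with $f(z_J)\le F$. Put
$$E=\tfrac12\|g_0\|^2+\sum_{k=1}^J\|g_k\|^2 .$$
We compare the plan with three modifications of it.

*Deleting a point.* Removing $z_k$ cannot reduce the cost, so $f(z_k)\le\langle g_k,g_{k+1}\rangle\le\frac12\|g_k\|^2+\frac12\|g_{k+1}\|^2$. Consequently,
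$$\sum_{k<J}f(z_k)\le E,\qquad f(x)+\tfrac12\|g\|^2\le F+2E. \tag{8}$$

*Moving a point.* For $k<J$, quasiconvexity implies that moving $z_k$ toward $y$ does not raise its hitting cost. The derivative of the movement cost in this direction is therefore nonnegative, which gives
$$\langle g_k,z_k-y\rangle\ge\langle g_{k+1},z_k-y\rangle=\|g_{k+1}\|^2+\langle g_{k+1},z_{k+1}-y\rangle. \tag{9}$$

*Inserting a point.* Insert $z_J+\alpha(y-z_J)$ just before $z_J$, with $\alpha=s/3$. Its hitting cost is at most $F$, and quadratic growth gives $\|y-z_J\|^2\le8F/m$. By optimality,
$$\langle g_J,y-z_J\rangle\le F/\alpha+\alpha\|y-z_J\|^2\le6F/s. \tag{10}$$

Chaining (9) and applying (10), we find
$$\tfrac12\|x+g-y\|^2-\tfrac12\|x-y\|^2=\tfrac12\|g_0\|^2+\langle g_0,z_0-y\rangle\ge E-6F/s. \tag{11}$$
Next,
$$\|z_k\|^2-\|z_{k+1}\|^2\le2\langle z_k,g_{k+1}\rangle\le\big(2f(z_k)+\|g_{k+1}\|^2\big)/s.$$
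Summing over $k<J$ and using (8) gives $\|x\|^2\le2F/m+3E/s$. Hence $\|x-y\|^2\le8F/m+6E/s$. Together with (8), this yields
$$f(x)+\tfrac12\|g\|^2+\tfrac s3\|x-y\|^2\le4E+\Big(1+\frac8{3s}\Big)F.$$
Bound $E$ by (11) and let $F\downarrow f(y)$. We obtain
$$f(x)+\tfrac12\|g\|^2+\big(2+\tfrac s3\big)\|x-y\|^2\le\frac{28}sf(y)+2\|x+g-y\|^2 .$$
For any comparator with $y_0=x_0$, we also have
$$2\|x_{t-1}-y_t\|^2\le\big(2+\tfrac s3\big)\|x_{t-1}-y_{t-1}\|^2+\Big(4+\frac{24}s\Big)\cdot\tfrac12\|y_t-y_{t-1}\|^2 .$$
Since $4+24/s\le28/s$, summing over $t$ proves the theorem. ∎

## F Proof of Theorem 6

Write $C=C(m,\ell)$, $p=1-\sigma$ and $\varepsilon_t=\mu_t/\mu-1>0$. After round $t$, the instance could continue with $n$ rounds of $\frac\ell2\|\cdot-v\|^2$, for any $v$. Apply the assumed guarantee to (3), use Jensen's inequality, and let $n\to\infty$. If $\ell=\infty$, use a finite curvature and then let it tend to infinity. This gives
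$$\frac p2\|\mathbb Ex_t-v\|^2\le K+C\cdot OPT_t+\frac{C\,\|c_t-v\|^2}{2(1/\mu_t+1/p)} .$$
Since $C=p(1/\mu+1/p)$, the last term is at most $\frac p2(1+\varepsilon_t)\|c_t-v\|^2$. Choosing $v=c_t-(\mathbb Ex_t-c_t)/\varepsilon_t$ yields
$$\|\mathbb Ex_t-c_t\|^2\le\frac{2\varepsilon_t}p\,(K+C\cdot OPT_t).$$
The minimizers are bounded, so $OPT_t=O(t)$. By Lemma 2, $\varepsilon_t$ decays geometrically. Hence $\mathbb Ex_t-c_t\to0$.

On these costs PP plays $\bar x_t=\rho\bar x_{t-1}+av_t$, so
$$c_t-\bar x_t=\rho(c_{t-1}-\bar x_{t-1})+(m/\mu_t-a)(v_t-c_{t-1}).$$
The points $c_t$ are bounded, being convex combinations of $x_0,v_1,\dots,v_t$, and $m/\mu_t\to a$. Thus $c_t-\bar x_t\to0$. ∎

## G Proof of Theorem 7

### Case 1: $m\ge4/3$

Here $\rho\le1/3$. Let $h=\nabla V(x)$. By Lemma 3,
$$h=x-\operatorname{prox}_U(x)=\operatorname{prox}_U(x+g)-\operatorname{prox}_U(x),$$
so $\|h\|\le\|g\|/3$. Since $g\in\partial U(x)$, we have $g-h\in\partial f(x)$. Strong convexity gives
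$$f(y)\ge f(x)+\langle g-h,y-x\rangle+\tfrac23\|y-x\|^2.$$
Therefore
$$\begin{aligned}&f(y)+\tfrac23\big(\|x+g-y\|^2-\|x-y\|^2\big)-f(x)-\tfrac12\|g\|^2\\&\qquad\ge\tfrac16\|g\|^2-\langle g/3+h,\,y-x\rangle+\tfrac23\|y-x\|^2\\&\qquad\ge\tfrac16\big(\|g\|-2\|y-x\|\big)^2\ge0 .\end{aligned}$$

Translate so that $x_0=0$. Let $(y_t)$ be a comparator with $y_0=0$ and movement cost at most $L$. Sum the last inequality with $y=y_t$. Summation by parts gives
$$cost(PP)-\sum_tf_t(y_t)\le\tfrac23\Big(-\|x_T\|^2+2\sum_t\langle x_T-x_{t-1},\,y_t-y_{t-1}\rangle\Big).$$
The map $\operatorname{prox}_U$ fixes $v_t$, so $\|x_t-v_t\|\le\frac13\|x_{t-1}-v_t\|$. By induction, $\|x_t\|\le2D$ for all $t$. Also, $\sum_t\|y_t-y_{t-1}\|\le\sqrt{2TL}$ by Cauchy–Schwarz. The regret is thus at most $\frac{16}3D\sqrt{2TL}\le8D\sqrt{TL}$.

### Case 2: $m<4/3$

Here $\rho>1/3$. Take $x_0=0$ and $f_t(x)=\frac m2\|x-(-1)^tu\|^2$ for a unit vector $u$. The choices of PP satisfy $\bar x_t-(-1)^tbu\to0$, where $b=(1-\rho)/(1+\rho)$. By Theorem 6, the same holds for $\mathbb Ex_t$. Jensen's inequality then gives
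$$\liminf_{T\to\infty}\frac{\mathbb E\,cost(ALG)}T\ge\frac m2(1-b)^2+2b^2=\frac{2\rho m}{1+\rho}.$$
Staying at $x_0$ costs $m/2$ per round. The regret is therefore at least
$$\Big(\frac{m(3\rho-1)}{2(1+\rho)}-o(1)\Big)T=\Omega(T). \qquad ∎$$
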